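# Local Posterior Contraction for Sparse Neural Networks without Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction theorems for Bayesian neural networks bound an error averaged over the whole input space, at a rate set by the hardest part of the regression function. We construct a prior on sparse ReLU networks whose *standard* posterior adapts locally. The prior does not depend on the sample size, the design or the truth. Our main result is an oracle inequality. If one network describes the truth up to a tolerance given by a second network, then the posterior respects that tolerance, at a cost that depends on these two networks alone. The inequality holds simultaneously for all such pairs, for every design and every bounded measurable truth. As a consequence, the posterior contracts on each region at the rate given by the intrinsic dimension of that region, even if the truth cannot be estimated elsewhere. It also attains near-minimax rates at every level of the pointwise error, and in classification under Tsybakov's margin condition with the logistic likelihood.

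## 1 Introduction

Bayesian neural networks (BNNs) adapt to low-dimensional structure. Lee, Lin, Park and Jeong [14] showed that the standard posterior of a sparse BNN contracts at the rate $n^{-s/(2s+1)}$, up to logarithms, over anisotropic Besov spaces and their compositions. Here $s$ is an intrinsic smoothness that need not deteriorate with the ambient dimension. Spatial inhomogeneity is one of their motivations, but the conclusion is a single global rate.

Suppose that $f_0$ is additive and twice differentiable on one half of $[0,1]^{100}$, and only Lipschitz on the other half. The global rate is $n^{-1/102}$. A method told where to look would achieve $n^{-2/5}$ on the first half. Can a posterior do so without being told? Related questions arise for rare subpopulations, for covariate shift, and for classification under a margin condition, which is left open in [14, Appendix A.2].

The testing method [10] does not answer these questions. It bounds the denominator of the posterior below by $e^{-Cn\epsilon_n^2}$, where $\epsilon_n$ is the global rate. A test against a smaller local error is too weak to offset this factor; see [11] for the limits of the method.

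We construct one prior for which a draw $f$ from the standard posterior satisfies, with high probability,
$$
\int(|f-f_0|-\kappa w)_+^2\,dP_X\ \lesssim\ \int(|g-f_0|-w)_+^2\,dP_X+\frac{SL\log n}{n}
\tag{1}
$$
for **all** networks $g$ and $w\ge0$ with depth $L$ and $S$ bounded nonzero parameters. The choice $w=0$ gives the usual oracle inequality. Making $w$ large outside a region removes the complement from both sides. A constant $w$ controls the tail of the pointwise error, and $w$ proportional to $|g|$ controls errors of sign. The complexity that the posterior spends on the rest of $f_0$ does not appear.

### 1.1 Related works and our contribution

**Frequentist works.** Global rates over composite classes are due to Schmidt-Hieber [22] and Suzuki and Nitanda [24]. Local rates for global least squares are known for univariate Lipschitz functions [23]. Banerjee and Sarkar [2] obtain pointwise guarantees by localizing the network fit. Under covariate shift, suitably tuned kernel ridge regression is optimal, while empirical risk minimization need not be [17]. Margin rates for deep classifiers have been obtained with the hinge loss [12, 30]. Guarantees on many subgroups at once are the subject of multi-group learning [25].

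**Bayesian works.** Adaptive global rates are known for standard BNN posteriors [13, 14, 19], and Ohn [18] proves contraction at a global oracle rate. Castillo and Egels [8] treat heavy-tailed weights, mainly through fractional posteriors [5]. Ročková and Rousseau [20] establish adaptation to local Hölder smoothness for univariate wavelet and partition priors. We know of no earlier posterior that adapts to local compositional structure.

**Our contribution.** We prove (1) for the untempered posterior in Gaussian regression with unknown variance and in logistic classification. The proof has two new parts.

1. We construct a fixed prior whose standard posterior is at most a polynomial multiple of a fractional posterior, uniformly over data sets.
2. We prove an exponential inequality for that fractional posterior in which only the cost of *correcting* a network enters.

Several ingredients have precedents. Appending a small network to correct a large one is the idea behind the population multicalibration theorem of Błasiok et al. [6]. Raising a discrete prior to a power goes back to [3, 28]. Our sampling step was suggested by the invariance of Poisson processes under tilting [16, 21], and by the principle that a large family of descriptions contains a short one [27]. Our noise argument is an exponential counterpart of the use of Stein's identity in [15]. The passage to the population norm is a stability argument in the spirit of [9].

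## 2 Preliminaries

### 2.1 Setup

**Notation.** We write $\zeta(u)=u_+=\max(u,0)$, and $\mathrm{clip}$ for the projection onto $[-1,1]$. Let $\mathcal U$ be the set of measurable functions $[0,1]^d\to[-1,1]$. Lipschitz constants refer to the maximum norm. Throughout,
$$
\eta_n=(\log n)^3/n .
$$

**Model.** The data $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ are independent and identically distributed. The law $P_X$ of $X_i$ on $[0,1]^d$ and the truth $f_0\in\mathcal U$ are arbitrary. We consider two models.

- **(R)** Given $X_i$, $Y_i\sim\mathrm N(f_0(X_i),\sigma_0^2)$, where $\sigma_0\in[\underline\sigma,\overline\sigma]\subset(0,\infty)$. The prior on $\sigma$ is any probability on this interval, independent of $f$.
- **(C)** Given $X_i$, $Y_i$ is Bernoulli with mean $\psi_M(f_0(X_i))$, where $\psi_M(u)=(1+e^{-Mu})^{-1}$ and $M>0$ is fixed.

We call $(\underline\sigma,\overline\sigma)$, or $M$, the *model constants*. As a function of $f$, the likelihood is proportional to $e^{\beta\ell_n(f)}$, where
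$$
\ell_n(f)=\sum_{i=1}^n\{Y_if(X_i)-b(f(X_i))\}.
$$
In (R), $\beta=\sigma^{-2}$ and $b(u)=u^2/2$. In (C), $\beta=M$ and $b(u)=M^{-1}\log\{(1+e^{Mu})/2\}$.

In both cases $\mathbb E[Y_i\mid X_i]=b'(f_0(X_i))$, $b(0)=0$, and $\beta$ lies in a compact interval $[\underline\beta,\overline\beta]\subset(0,\infty)$. On $[-1,1]$ we have $|b'|\le1$ and $0<b_-\le b''\le b_+$. Put
$$
\kappa_0=8b_+/b_-,\qquad \kappa=\kappa_0+1 .
$$
In particular, $\kappa=9$ in regression.

**Neural network.** Let $\Phi_k(L,S,B)$ consist of the functions $\mathrm{clip}\circ f_\theta$, where $f_\theta$ is a feedforward ReLU network with $k$ inputs, between one and $L$ hidden layers, and at most $S$ nonzero weights and biases, all bounded by $B$. By deleting or adding identically zero units, we may take every hidden layer to have width $S$. We write $\Phi=\Phi_d$.

### 2.2 Anisotropic and composite Besov spaces

We use these spaces only through their approximation properties. For $r\in\{2,\infty\}$ and $s>0$, say that $f^*\in\mathcal U$ belongs to $\mathcal A_r^s(C_*)$ if, for every integer $N\ge2$, there is
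$$
g\in\Phi(C_*\log N,\ C_*N\log N,\ C_*)\quad\text{with}\quad\|g-f^*\|_r\le C_*N^{-s}.
$$
Here $\|\cdot\|_2$ is the Lebesgue $L^2$-norm and $\|\cdot\|_\infty$ is the supremum norm.

For a smoothness vector $\mathbf s$, let $\tilde s=(\sum_js_j^{-1})^{-1}$ and $\underline s=\min_js_j$. The following facts are from [14, Appendix B], which builds on [24]. In both, $f^*\in\mathcal U$, and $C_*$ depends only on the parameters of the class.

1. If $f^*$ is in the unit ball of the anisotropic Besov space $\mathcal B^{\mathbf s}_{p,q}$ and $\tilde s>(1/p-1/r)_+$, then $f^*\in\mathcal A_r^{\tilde s}(C_*)$.
2. Let $f^*=f_H\circ\dots\circ f_1$, with intermediate values in unit cubes. Suppose that each coordinate of $f_h$ depends on $t^{(h)}$ variables and lies in the unit ball of $\mathcal B_{p,q}^{\mathbf s^{(h)}}$. Suppose that $\tilde s^{(1)}>(1/p-1/r)_+$ and $\tilde s^{(h)}>1/p$ for $h\ge2$. Then $f^*\in\mathcal A_r^s(C_*)$ with
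$$
s=\min_h\ \tilde s^{(h)}\prod_{k>h}(\gamma_k\wedge1),\qquad \gamma_k=\underline s^{(k)}\Big(1-\frac1{p\tilde s^{(k)}}\Big).
$$

We use the second fact only when no $\gamma_k$ equals one, and we take continuous representatives whenever they exist.

## 3 Main results

### 3.1 The prior

A *block* is a clipped ReLU network $G:[0,1]^d\times[-1,1]\to[-1,1]$. It acts on a function by
$$
(G\star f)(x)=G(x,f(x)).
$$
If $f$ is a ReLU network, then so is $G\star f$, because the nonnegative input $x$ can be carried through the layers of $f$.

Let $Q_0$ be a distribution on blocks that does not depend on $n$ and satisfies two conditions.

- **(B1)** $\int\mathrm{Lip}(G)^\delta\,dQ_0<\infty$ for some $\delta>0$.
- **(B2)** For every $B\ge1$ there is $C_B$ such that, for all $n\ge2$, all $1\le L\le S\le n$ and all $H\in\Phi_{d+1}(L,S,B)$,
$$
Q_0(\|G-H\|_\infty\le n^{-2})\ge\exp(-C_BSL\log n).
$$

In both examples below, the depth $L$ and width $D$ are first drawn with probability proportional to $2^{-LD}$. The conditions are verified in Appendix A.

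**Example 3.1 (Spike-and-slab blocks).** Draw $S\ge1$ with probability $2^{-S}$. Choose $S$ parameters uniformly, or all of them if there are fewer, and set the others to zero. Draw the chosen parameters independently from a slab density that has a finite absolute moment of some positive order and is bounded away from zero on compact sets. Gaussian, Laplace and Cauchy slabs qualify.

**Example 3.2 (Horseshoe blocks).** Draw $\tau$ uniformly on $(0,1)$. Draw all parameters independently from the horseshoe distribution [7] with global scale $\tau$.

We use the blocks to grow a *library* of networks. Let $Q$ be the equal mixture of $Q_0$ and the point mass at the identity block $G(x,u)=u$. Let
$$
\omega_i=\frac{c_\omega}{i\log^2(i+1)},\qquad i\ge1,
$$
where $c_\omega$ makes these weights sum to one. Start from $f_{0,i}=0$. For $t,i\ge1$, independently draw $J_{t,i}\sim\omega$ and $G_{t,i}\sim Q$, and put
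$$
f_{t,i}=G_{t,i}\star f_{t-1,J_{t,i}} .
$$
Thus each network is a copy of a network from the previous generation, with or without one additional block.

The library is drawn once and then held fixed. For $a=(t,i)$ with $t,i\ge1$, set $m(a)=2^{-t}\omega_i$. The prior selects $f=f_a$ with probability
$$
\Pi(a)\propto m(a)^\lambda ,
\tag{2}
$$
where $\lambda\ge1$ is a constant. We write $\Pi(\cdot\mid\mathcal D_n)$ for the posterior given by Bayes' rule with the full likelihood.

### 3.2 A local oracle inequality

Given $B$ and $C$, let $\mathcal C_n$ be the set of $f\in\mathcal U$ such that
$$
\int(|f-f_0|-\kappa w)_+^2\,dP_X\le C\left\{\int(|g-f_0|-w)_+^2\,dP_X+\frac{SL\log n}{n}\right\}
\tag{3}
$$
for all integers $1\le L\le S$ and all $g,w$ with $g\in\Phi(L,S,B)$ and $w-1\in\Phi(L,S,B)$. The tolerance $w$ takes values in $[0,2]$. Both integrands vanish wherever $w=2$.

**Theorem 3.3 (Local oracle inequality).** *Assume (B1)–(B2), and consider model (R) or (C). There is $\lambda_0$, depending only on the model constants, with the following property. For every $\lambda\ge\lambda_0$ and $B\ge1$ there is a constant $C$ such that, for almost every library and all sufficiently large $n$,*
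$$
\sup_{f_0\in\mathcal U,\ P_X,\ \sigma_0}\ \mathbb E\,\Pi(f\notin\mathcal C_n\mid\mathcal D_n)\le\frac1n .
$$
*The expectation is over the data only.*

*Proof.* See Appendix C.1. ∎

The supremum is taken after the library is fixed. The theorem therefore provides a deterministic prior that works for every truth, including truths chosen with knowledge of the prior. Since (3) is simultaneous, $g$ and $w$ may also be chosen after seeing the data.

The proof compares the posterior with the fractional posterior
$$
\rho_\alpha(a)\propto m(a)e^{\alpha\ell_n(f_a)},\qquad\alpha=\beta/\lambda .
$$
Given $\beta$, the standard posterior is proportional to $\rho_\alpha^\lambda$. Copying ensures that $\rho_\alpha$ has an atom of mass at least $n^{-12}/2$, so the standard posterior is at most $2n^{12}\rho_\alpha$. Appending ensures that a network can be forced into the band $g\pm\kappa_0w$ for the price of one block. A change of measure then shows that fitting the noise does not compensate for leaving this band.

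**Remark 3.4.** The option to append correcting blocks is not sufficient by itself for a standard posterior. Consider (C) with $f_0=0$ and uniform design. Suppose that half of a prior is placed on functions taking independent uniform values $\pm1$ on $n^3$ equal cells. When the $X_i$ fall in distinct cells, this half has marginal likelihood ratio one. By Markov's inequality, the ratio for the other half is bounded in probability, whatever corrections it contains. The posterior is thus inconsistent. This is the mechanism of [4].

### 3.3 Adaptation to local intrinsic dimensionality

The remaining upper bounds are deterministic consequences of $f\in\mathcal C_n$, with $B$ sufficiently large in terms of the fixed constants. They therefore hold together on a set of expected posterior mass at least $1-1/n$.

A *region* is the intersection of $[0,1]^d$ with at most $k$ closed half-spaces, where $k$ is fixed. Its location, orientation and size are unrestricted.

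- **(A1)** $P_X$ has a density bounded by a constant $R$.

**Theorem 3.5 (Local contraction).** *Assume (A1) and let $f\in\mathcal C_n$. Let $A$ be any region on which $f_0$ agrees with a function $f^*$. No regularity is required outside $A$.*

*(i) If $f^*\in\mathcal A_2^s(C_*)$, then*
$$
\int_A(f-f_0)^2\,dP_X\lesssim\eta_n^{2s/(2s+1)} .
$$

*(ii) If $f^*\in\mathcal A_\infty^s(C_*)$, then for every $\tau>0$,*
$$
P_X\{x\in A:|f(x)-f_0(x)|>\tau\}\lesssim\eta_n\,\tau^{-2-1/s}.
$$

*(iii) Under the hypothesis of (ii), every probability $P'$ on $A$ with $P'\le\Gamma P_X$ satisfies*
$$
\int(f-f_0)^2\,dP'\lesssim(\Gamma\eta_n)^{2s/(2s+1)} .
$$

*The implicit constants do not depend on $n$, $A$, $f^*$, $\tau$, $P'$ or $\Gamma$. For $A=[0,1]^d$, parts (ii) and (iii) do not require (A1).*

*Proof.* See Appendix C.2. ∎

For $A=[0,1]^d$, part (i) recovers the global rates for $f$ in [14] over the classes of Section 2.2. In the example of the introduction, it gives $n^{-2/5}$ on the additive half, up to logarithms.

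Taking $P'=P_X(\cdot\mid A)$ in part (iii) gives the usual rate for the local sample size $nP_X(A)$. More generally, part (iii) covers covariate shift without reweighting. Multiplying a global bound by the density ratio would give the factor $\Gamma$ in place of $\Gamma^{2s/(2s+1)}$.

**Example 3.6 (Smoothness at one point).** Suppose that $|f_0(x)-P(x)|\lesssim\|x-x_0\|_\infty^{s_0}$ for a polynomial $P$ with bounded degree and coefficients. Under (A1), let $A_h$ be the cube of radius $h$ around $x_0$, intersected with $[0,1]^d$. Then, for every $h$ with $P_X(A_h)>0$,
$$
\frac1{P_X(A_h)}\int_{A_h}(f-f_0)^2\,dP_X\lesssim h^{2s_0}+\frac{(\log n)^3}{nP_X(A_h)} .
$$
This is the classical local bias–variance trade-off. It holds at all such points and all bandwidths, together with the global compositional rate.

**Remark 3.7 (Optimality).** The bound in (ii) is sharp up to logarithms. In (R), for $n^{-\tilde s/(2\tilde s+1)}\le\tau\le c$ with a small constant $c$, every estimator $\hat f$ satisfies
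$$
\sup_{f_0,P_X}\mathbb E\,P_X(|\hat f-f_0|>\tau)\gtrsim n^{-1}\tau^{-2-1/\tilde s},
$$
where $f_0\in\mathcal U$ ranges over the unit ball of $\mathcal B_{p,q}^{\mathbf s}$. See Appendix C.4.

### 3.4 Classification under the margin condition

Let $\mathcal E(f)$ be the excess misclassification risk of the rule $I(f\ge0)$. We assume the following.

- **(A2)** $P_X(0<|f_0|\le\tau)\le C_0\tau^\gamma$ for all $\tau>0$, where $\gamma\ge0$.
- **(A3)** $|f_0-f^*|\le|f^*|/(8\kappa)$ everywhere, for some $f^*\in\mathcal A_\infty^s(C_*)$.

Condition (A2) is Tsybakov's margin condition. Condition (A3) includes $f_0=f^*$. It also allows arbitrary measurable relative perturbations of a fixed small size, under which $f_0$ cannot be estimated uniformly well.

**Theorem 3.8 (Margin adaptation).** *In model (C), under (A2)–(A3), every $f\in\mathcal C_n$ satisfies*
$$
\mathcal E(f)\lesssim\eta_n^{\frac{(1+\gamma)s}{(2+\gamma)s+1}} .
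$$

*Proof.* See Appendix C.3. ∎

The exponent is the minimax exponent for Hölder conditional probabilities without a lower bound on the design density [1], and for composite Hölder ones [30]. It is attained here with the logistic likelihood and without knowledge of $s$ or $\gamma$.

## 4 Discussion

We have shown that Bayes' rule, with one fixed prior on ReLU networks, can adapt simultaneously to the region, the error level and the margin. The cost of each guarantee is the size of the networks needed to state it.

**Scope.** The theorem concerns the prior (2). Spike-and-slab and horseshoe distributions generate its blocks, and we make no claim about their use as priors without the library. We give no efficient sampling algorithm and no coverage statement for credible sets. The logarithmic factors have not been optimized; for global loss, [18] obtains smaller ones.

**Future work.** The proof uses the library only through inequality (5) below. It would be useful to find a computationally accessible family with this property, and to decide whether the priors of [14] satisfy (3). Margin rates under smoothness of the decision boundary alone also lie outside Theorem 3.8.

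## A Properties of ReLU networks

The first lemma is standard; compare [22].

**Lemma A.1.** *Let $n\ge2$ and $1\le L\le S\le n$, and let inputs lie in $[-1,1]^k$. There are constants $c_1,c_2$, depending only on $B\ge1$ and $k$, with the following properties.*

*(a) Changing each parameter of a width-$S$ network in $\Phi_k(L,S,B)$ by at most $\varepsilon=n^{-c_1L}$ changes its output by at most $n^{-2}$.*

*(b) $\Phi_k(L,S,B)$ contains an $n^{-2}$-net in the supremum norm with at most $\exp(c_2SL\log n)$ elements.*

*Proof.* Put $U=(B+1)(S+k+1)$. Activations in layer $l$ are bounded by $U^l$, and each layer is $U$-Lipschitz. Changing the layers one at a time bounds the change in output by $(L+1)U^{L+1}\varepsilon$. This proves (a).

For (b), round each parameter towards zero to a multiple of $\varepsilon$. There are at most $T=(L+1)(S+k+1)^2$ parameters, so at most $L\{(T+1)(2B/\varepsilon+1)\}^S$ networks result. ∎

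For $g\in\mathcal U$ and $w\ge0$, define the *clamp*
$$
H_{g,w}(x,u)=u-\zeta\big(u-g(x)-\kappa_0w(x)\big)+\zeta\big(g(x)-\kappa_0w(x)-u\big).
\tag{4}
$$
It projects $u$ onto the interval with endpoints $g(x)\pm\kappa_0w(x)$. Its value lies between $u$ and $g(x)$, and hence in $[-1,1]$.

**Lemma A.2.** *If $g,w-1\in\Phi(L,S,B)$ and $L\le S$, then $H_{g,w}\in\Phi_{d+1}(L+2,c_3S,B')$. Here $c_3\ge3$ is an absolute integer and $B'$ depends only on $B$ and $\kappa_0$.*

*Proof.* Run the two networks in parallel. Replace each unclipped output $y$ by the two units $\zeta(y+1)$ and $\zeta(y-1)$, noting that $\mathrm{clip}(y)=\zeta(y+1)-\zeta(y-1)-1$. Carry these nonnegative units and $\zeta(u+1)$ forward to layer $L+1$ with unit weights. Then $u$, $g(x)$ and $w(x)$ are affine functions of that layer, and one more hidden layer computes (4). The construction uses $O(S+L)$ nonzero parameters. ∎

**Verification of Example 3.1.** We have $\mathrm{Lip}(G)\le\prod_j(1+|\theta_j|)$. For small $\delta$, a slab variable satisfies $\mathbb E(1+|\theta_j|)^\delta<2$. Summing against $2^{-S}$ gives (B1).

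For (B2), the depth and width of the target are drawn with probability at least a constant times $2^{-LS}$. A prescribed set of $S$ positions containing its support is then drawn with probability at least $(2T)^{-S}$. Each of these parameters is within $\varepsilon$ of its target with probability at least a constant times $\varepsilon$. Multiply these probabilities and apply Lemma A.1(a).

**Verification of Example 3.2.** The standard horseshoe density lies between $c/(1+u^2)$ and $c'/u^2$ for positive constants $c,c'$ [7, Theorem 1]. It therefore has a finite absolute moment of order $1/2$.

Let $Z$ be one plus the sum of the absolute weights of a layer at scale $\tau=1$. Subadditivity gives $\mathbb EZ^{1/2}\le c''D^2$, so $\mathbb EZ^\delta\le(c''D^2)^{2\delta}$ for $\delta\le1/2$. Since $\tau\le1$, the integral in (B1) is at most a constant times
$$
\sum_{L,D\ge1}2^{-LD}(c''D^2)^{2\delta(L+1)} ,
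$$
which is finite for small $\delta$.

For (B2), draw the target architecture and restrict $\tau$ to $[\tau_0,2\tau_0]$, where $\tau_0$ is a small constant times $\varepsilon/T$. With conditional probability at least $1/2$, all parameters with target zero are at most $\varepsilon$ in absolute value. Each of the other parameters, of which there are at most $S$, is within $\varepsilon$ of its target with probability at least a constant times $\tau_0\varepsilon$. The product is at least $\exp(-C_BSL\log n)$, and Lemma A.1(a) applies.

## B Supplement on local posterior contraction

### B.1 A uniform property of the library

Let $\mathcal W_n$ be the family of functionals
$$
W(f)=\exp\Big[\alpha\sum_{i=1}^n\{y_if(x_i)-b(f(x_i))\}\Big],\qquad \alpha\in[0,1],\ x_i\in[0,1]^d,\ |y_i|\le n .
$$
For $f\in\mathcal U$ they satisfy $|\log W(f)|\le2n^2$.

**Lemma B.1.** *Assume (B1). For almost every library, all sufficiently large $n$ and all $W\in\mathcal W_n$,*
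$$
\sum_am(a)\int W(G\star f_a)\,Q(dG)\le n^{12}\max_a\ m(a)W(f_a).
\tag{5}
$$

*Proof.* Given generations $0,\dots,t$, let $\nu_t$ be the law of $G\star f_{t,J}$ for independent $G\sim Q$ and $J\sim\omega$. Conditionally on these generations, the networks $f_{t+1,i}$, $i\ge1$, are independent with law $\nu_t$.

The left side of (5) equals $\sum_{t\ge1}2^{-t}\int W\,d\nu_t$, and is at least $e^{-2n^2}$. The terms with $t>t_n:=6n^2$ contribute at most $2^{-6n^2}e^{2n^2}$. For large $n$, this is less than half of the sum.

*Step 1: reduction to a finite family.* Let $F_n=\{f:\mathrm{Lip}(f)\le e^{n^3}\}$ and $A_Q=\int(1\vee\mathrm{Lip}\,G)^\delta dQ<\infty$. We have
$$
1\vee\mathrm{Lip}(G\star f)\le(1\vee\mathrm{Lip}\,G)(1\vee\mathrm{Lip}\,f).
$$
By induction, the expectation of $\int(1\vee\mathrm{Lip}\,f)^\delta d\nu_t$ over the library is at most $A_Q^{t+1}$. The expectation of $\sum_{t\le t_n}\nu_t(F_n^c)$ is therefore at most $e^{O(n^2)-\delta n^3}$.

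By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$, we have $\nu_t(F_n^c)\le e^{-5n^2}$ for all $t\le t_n$. It follows that
$$
\int_{F_n}W\,d\nu_t\ge\tfrac12\int W\,d\nu_t\qquad(W\in\mathcal W_n,\ t\le t_n).
\tag{6}
$$

Round $\alpha$, the $x_i$ and the $y_i$ to a grid of mesh $e^{-2n^3}$. This gives a deterministic family $\mathcal W_n'\subset\mathcal W_n$ with $\log|\mathcal W_n'|=O(n^4)$. For large $n$, every $W\in\mathcal W_n$ has a rounded version $W'$ with $|\log W-\log W'|\le1$ on $F_n$.

*Step 2: a good network appears early.* Fix $t\le t_n$ and $W'\in\mathcal W'_n$, and condition on generations $0,\dots,t$. If $I=\int_{F_n}W'd\nu_t$ is positive, put $U=n^5\,\mathbf 1_{F_n}W'/I$. Since $\int U\,d\nu_t=n^5$,
$$
\Pr\{U(f_{t+1,i})<i\text{ for all }i\}\le\exp\Big\{-\sum_{i\ge1}\nu_t(U\ge i)\Big\}\le e^{1-n^5}.
$$
These bounds are summable over $t$, $W'$ and $n$. Hence, almost surely for large $n$, every such pair $(t,W')$ has an index $i$ with $U(f_{t+1,i})\ge i$.

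*Step 3: conclusion.* Take any $W\in\mathcal W_n$ and $t\le t_n$. Step 2 and (6) give an index $i$ such that
$$
W(f_{t+1,i})\ge\frac{i}{2e^2n^5}\int W\,d\nu_t .
$$
This forces $i\le2e^2n^5e^{4n^2}$, so $i\omega_i\ge c_\omega/(25n^4)$ for large $n$. Therefore, with an absolute constant $c>0$,
$$
2^{-t}\int W\,d\nu_t\le c^{-1}n^9\,m(t+1,i)W(f_{t+1,i})\le c^{-1}n^9\max_am(a)W(f_a).
$$
Summing over $t\le6n^2$ proves (5) for large $n$. ∎

Let $\Omega_n=\{\max_i|Y_i|\le n\}$. On this event, $e^{\alpha\ell_n}\in\mathcal W_n$ for all $\alpha\in[0,1]$. We record two consequences of (5) on $\Omega_n$.

First, $Q$ gives mass at least $1/2$ to the identity block. Hence $\max_a\rho_\alpha(a)\ge n^{-12}/2$. For $\lambda\ge1$, it follows that
$$
\frac{\rho_\alpha(a)^\lambda}{\sum_{a'}\rho_\alpha(a')^\lambda}\le\Big(\frac{\rho_\alpha(a)}{\max_{a'}\rho_\alpha(a')}\Big)^\lambda\le2n^{12}\rho_\alpha(a).
\tag{7}
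$$

Second, if $\|G-H\|_\infty\le n^{-2}$, then $|\ell_n(G\star f)-\ell_n(H\star f)|\le2$. Restricting the integral in (5) to these blocks gives
$$
\sum_a\rho_\alpha(a)\,e^{\alpha\{\ell_n(H\star f_a)-\ell_n(f_a)\}}\le\frac{e^2n^{12}}{Q(\|G-H\|_\infty\le n^{-2})}.
\tag{8}
$$

### B.2 An exponential inequality

Set $v=\overline\sigma^2$ in (R) and $v=2$ in (C). Let $\alpha_0=\min\{1/2,\ b_-/(20v)\}$.

**Lemma B.2.** *Let $0<\alpha\le\alpha_0$, $g\in\mathcal U$, and let $w\ge0$ be measurable. Put $\chi=(|g-f_0|-w)_+$. Suppose that, on $\Omega_n$, the left side of (8) with $H=H_{g,w}$ is at most $e^K$, for a constant $K\ge0$. Then, for $n\ge n_1$ and $u>0$,*
$$
\mathbb E\,\rho_\alpha\Big(a:\ n\!\int(|f_a-f_0|-\kappa w)_+^2\,dP_X>\frac{C_1}{\alpha^2}\Big\{n\!\int\chi^2dP_X+K+u\Big\}\Big)\le5e^{-u}.
$$
*The constants $C_1$ and $n_1$ depend only on the model constants.*

*Proof.* Define
$$
z_a=f_a-g,\qquad r_a=\mathrm{sign}(z_a)(|z_a|-\kappa_0w)_+,\qquad\varphi_a=|z_a||r_a| .
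$$
Then $H\star f_a=f_a-r_a$ and $r_a^2\le\varphi_a\le4$. Write
$$
\Psi_a=\sum_i\varphi_a(X_i),\qquad V=\sum_i\chi(X_i)^2,\qquad N_a=\sum_i\{Y_i-b'(f_0(X_i))\}\,r_a(X_i).
$$
Let $\mathbf P$ and $\mathbf E$ refer to the joint law of the data and a draw $a\sim\rho_\alpha$. In Steps 1–3 we condition on $X=(X_1,\dots,X_n)$ and bound the finite quantity
$$
J=\mathbf E\big[e^{v\alpha^2\Psi_a}\mid X\big]\ge1 .
$$

*Step 1: the gain from clamping.* At a point where $r_a\ne0$, strong convexity of $b$ gives
$$
b(f_a)-b(f_a-r_a)-b'(g)r_a\ge b_-\int_{\kappa_0w}^{|z_a|}y\,dy\ge\frac{b_-}2\varphi_a .
$$
At such a point $w\le|z_a|/\kappa_0$, so
$$
|b'(g)-b'(f_0)||r_a|\le b_+(w+\chi)|r_a|\le\frac{b_-}8\varphi_a+\frac{b_-}8r_a^2+c_4\chi^2,\qquad c_4=\frac{2b_+^2}{b_-}.
$$
Summing over the sample yields
$$
\ell_n(H\star f_a)-\ell_n(f_a)\ge\frac{b_-}4\Psi_a-N_a-c_4V .
$$
The hypothesis of the lemma therefore implies
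$$
\mathbf E\big[\mathbf 1_{\Omega_n}e^{\alpha b_-\Psi_a/4-\alpha N_a}\mid X\big]\le\Lambda:=e^{K+c_4\alpha V}.
\tag{9}
$$

*Step 2: the gain from fitting noise.* We claim that
$$
\mathbf E\big[e^{\alpha N_a-3v\alpha^2\Psi_a}\mid X\big]\le J .
\tag{10}
$$
Write $\rho^Y$ for $\rho_\alpha$ as a function of the responses. Fix $a$ and put $\vartheta_i=\alpha r_a(X_i)$. Let $Y'$ have the law of $Y$ exponentially tilted by $e^{\sum_i\vartheta_iY_i}$. The centered responses are sub-Gaussian with variance proxy $v$. Hence
$$
\mathbb E[e^{\alpha N_a}\rho^Y(a)\mid X]=\mathbb E[e^{\alpha N_a}\mid X]\ \mathbb E[\rho^{Y'}(a)\mid X]\le e^{v\alpha^2\Psi_a/2}\,\mathbb E[\rho^{Y'}(a)\mid X].
\tag{11}
$$

We can realize $Y'=Y+\Delta$ so that the $\Delta_i$ are independent given $(X,Y)$ and
$$
\mathbb E[e^{h\Delta_i}\mid X,Y]\le e^{v|\vartheta_i||h|}\qquad(|h|\le1).
\tag{12}
$$
In (R), take $\Delta_i=\sigma_0^2\vartheta_i$. In (C), suppose that $\vartheta_i>0$ and let $p_i$ be the success probability. Change a zero to a one with probability
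$$
1-(1-p_i+p_ie^{\vartheta_i})^{-1}\le\vartheta_i .
$$
This produces the tilted law, and the case $\vartheta_i<0$ is symmetric. The left side of (12) is then at most $1+|\vartheta_i|(e^{|h|}-1)\le e^{2|\vartheta_i||h|}$.

Let $\bar f$ and $\bar\Psi$ be the means of $f_{a'}$ and $\Psi_{a'}$ under $a'\sim\rho^Y$. Jensen's inequality, applied to the denominator, gives
$$
\rho^{Y+\Delta}(a)=\frac{\rho^Y(a)\,e^{\alpha\sum_i\Delta_if_a(X_i)}}{\sum_{a'}\rho^Y(a')\,e^{\alpha\sum_i\Delta_if_{a'}(X_i)}}\le\rho^Y(a)\,e^{\alpha\sum_i\Delta_i(f_a-\bar f)(X_i)} .
$$

Next, $|r_a||z_{a'}|\le\varphi_a+\varphi_{a'}$ pointwise. Indeed, either $|z_{a'}|\le|z_a|$ or $|r_a|\le|r_{a'}|$. Since $f_a-f_{a'}=z_a-z_{a'}$, we obtain
$$
\sum_i|r_a(X_i)|\,|(f_a-\bar f)(X_i)|\le2\Psi_a+\bar\Psi .
$$
Because $\alpha|f_a-\bar f|\le1$, we may apply (12) to get
$$
\mathbb E[\rho^{Y'}(a)\mid X]\le\mathbb E\big[\rho^Y(a)\,e^{v\alpha^2(2\Psi_a+\bar\Psi)}\mid X\big].
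$$
Insert this into (11), multiply by $e^{-3v\alpha^2\Psi_a}$, and sum over $a$. The result is at most $\mathbb E[e^{v\alpha^2\bar\Psi}\mid X]$, which is at most $J$ by Jensen's inequality. This proves (10).

*Step 3: closing the inequality.* Our choice of $\alpha_0$ gives $\alpha b_-/4-3v\alpha^2\ge2v\alpha^2$. By the Cauchy–Schwarz inequality, (9) and (10),
$$
\mathbf E\big[\mathbf 1_{\Omega_n}e^{v\alpha^2\Psi_a}\mid X\big]\le\sqrt{\Lambda J}.
$$
The contribution of $\Omega_n^c$ to $J$ is zero in (C). In (R), it is at most $2n\,e^{vn-(n-1)^2/(2v)}$, which is at most one for $n\ge n_1$. Thus $(J-1)^2\le\Lambda J$, and so $J\le\Lambda+2\le3\Lambda$. Markov's inequality gives
$$
\mathbf P(v\alpha^2\Psi_a>K+c_4\alpha V+u)\le3e^{-u}.
\tag{13}
$$

*Step 4: passage to the population.* Given $a$, the data have density proportional to $\rho_\alpha(a)$ with respect to their original product law. Let $\rho_{-i}$ be the fractional posterior without observation $i$. The contributions of this observation to $\ell_n$ at any two functions in $\mathcal U$ differ by at most $2(|Y_i|+1)$. Since $\alpha\le1/2$,
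$$
e^{-(|Y_i|+1)}\le\frac{\rho_\alpha(a)}{\rho_{-i}(a)}\le e^{|Y_i|+1}.
$$

Let $c_5$ be a bound for $\mathbb E[e^{|Y_i|+1}\mid X_i]$ that depends only on the model constants. By Jensen's inequality, $\mathbb E[e^{-(|Y_i|+1)}\mid X_i]\ge1/c_5$. Therefore, under $\mathbf P$, the law of $X_i$ given $a$ and the other observations has density at least $c_5^{-2}$ with respect to $P_X$. The same then holds given $a$ and the preceding observations.

Put $c_6=1/(5c_5^2)$. Since $1-e^{-y}\ge y/5$ on $[0,4]$, successive conditioning yields
$$
\mathbf E[e^{-\Psi_a}\mid a]\le\exp\Big(-c_6n\int\varphi_a\,dP_X\Big).
$$
Consequently,
$$
\mathbf P\Big(c_6n\int\varphi_a\,dP_X>\Psi_a+u\Big)\le e^{-u}.
\tag{14}
$$
Also, $\chi^2\le4$, and $e^y\le1+2y$ on $[0,1]$. Markov's inequality for $e^{V/4}$ gives
$$
\mathbf P\Big(V>2n\int\chi^2dP_X+4u\Big)\le e^{-u}.
\tag{15}
$$
Finally, $(|f_a-f_0|-\kappa w)_+\le|r_a|+\chi$, so its square is at most $2\varphi_a+2\chi^2$. Combining this with (13)–(15) proves the lemma. ∎

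## C Proofs of the main results

### C.1 Proof of Theorem 3.3

Take $\lambda_0=1\vee(\overline\beta/\alpha_0)$, and fix a library satisfying Lemma B.1. Given $\beta$, the standard posterior is the left side of (7) with
$$
\alpha=\beta/\lambda\in[\underline\beta/\lambda,\ \overline\beta/\lambda]\subset(0,\alpha_0].
$$
Let $\mathcal I_n$ be an $n^{-2}$-net of this interval with at most $n^2$ points. On $\Omega_n$ we have $|\ell_n|\le2n^2$, so $\rho_\alpha\le e^4\rho_{\alpha'}$ whenever $|\alpha-\alpha'|\le n^{-2}$. Integrating (7) over the posterior of $\beta$ gives
$$
\Pi(a\mid\mathcal D_n)\le2e^4n^{12}\sum_{\alpha\in\mathcal I_n}\rho_\alpha(a)\qquad\text{on }\Omega_n .
\tag{16}
$$

If $SL\log n>n$, then (3) holds for every $f\in\mathcal U$ once $C\ge4$. Consider the remaining pairs $(L,S)$, of which there are at most $n^2$. Replacing $g$ and $w$ by functions within $n^{-2}$ changes each integral in (3) by $O(n^{-2})$. After enlarging $C$, it therefore suffices to treat $g$ and $w-1$ in the net of Lemma A.1(b). This leaves at most $\exp(2c_2SL\log n)$ pairs $(g,w)$ for each $(L,S)$.

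For large $n$ we have $c_3S\le n$. By Lemma A.2, (B2) and (8), the hypothesis of Lemma B.2 holds for each pair with $K=C_2SL\log n$, where $C_2$ is a constant. Apply that lemma with $u=(2c_2+20)SL\log n$. Since $\alpha\ge\underline\beta/\lambda$, a union bound gives, for a sufficiently large constant $C$,
$$
\mathbb E\,\rho_\alpha(f_a\notin\mathcal C_n)\le5n^{-18}\qquad(\alpha\in\mathcal I_n).
$$
By (16),
$$
\mathbb E\,\Pi(f\notin\mathcal C_n\mid\mathcal D_n)\le10e^4n^{-4}+\Pr(\Omega_n^c)\le\frac1n
$$
for large $n$. None of the constants or thresholds depends on $f_0$, $P_X$ or $\sigma_0$. ∎

### C.2 Proof of Theorem 3.5 and verification of Example 3.6

Write $A=\{x\in[0,1]^d:h_j(x)\ge0\text{ for all }j\}$, where the $h_j$ are affine with unit gradients. We may assume that $A$ is nonempty and discard constraints whose hyperplanes miss the cube. Then $|h_j(0)|\le\sqrt d$. For $\delta\in[0,2]$, define
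$$
w_\delta=\min\Big\{2,\ \delta+2n\sum_j\zeta(n^{-1}-h_j)\Big\}.
$$
Multiplication of a nonnegative number by $2n$ requires $O(\log n)$ single-unit layers with weights at most two. Thus $w_\delta-1$ is a clipped network with bounded parameters, and with depth and size $O(\log n)$.

We have $w_\delta\ge\delta$ everywhere and $w_\delta=2$ outside $A$. On $A^\circ=\{x\in A:h_j(x)\ge1/n\text{ for all }j\}$ we have $w_\delta=\delta$. Under (A1), $P_X(A\setminus A^\circ)\lesssim1/n$. If $A$ is the cube, we use no constraints, and $A^\circ=A$.

*(i)* Take $N=\lceil\eta_n^{-1/(2s+1)}\rceil\vee2$, the corresponding approximant $g$ of $f^*$, and $w=w_0$. Then (3) applies with $L\asymp\log n$ and $S\asymp N\log n$. It gives
$$
\int_{A^\circ}(f-f_0)^2\,dP_X\lesssim R\,\|g-f^*\|_2^2+N\eta_n\lesssim\eta_n^{2s/(2s+1)} .
$$
The set $A\setminus A^\circ$ adds $O(1/n)$.

*(ii)* We may assume that $\tau\le2$ and $\eta_n\tau^{-2-1/s}\le1$. Put $\delta=\tau/(2\kappa)$. Choose $N\asymp\tau^{-1/s}$ and $g$ with $\|g-f^*\|_\infty\le\delta$; then $N\lesssim n$. With $w=w_\delta$, the integral on the right side of (3) vanishes. Hence
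$$
\frac{\tau^2}4\,P_X\{x\in A^\circ:|f-f_0|>\tau\}\lesssim\tau^{-1/s}\eta_n .
$$
Adding $P_X(A\setminus A^\circ)$ proves the claim.

*(iii)* By (ii),
$$
\int(f-f_0)^2\,dP'\lesssim\int_0^\infty\tau\min\{1,\ \Gamma\eta_n\tau^{-2-1/s}\}\,d\tau\lesssim(\Gamma\eta_n)^{2s/(2s+1)} .
$$

For Example 3.6, the multiplication networks of [29] approximate $P$ within $1/n$, with bounded weights and with depth and size $O(\log n)$. Let $g$ be the clipped approximant. Then $|g-f_0|\lesssim h^{s_0}+1/n$ on $A_h$. The argument of (i) gives $\int_{A_h}(f-f_0)^2dP_X\lesssim h^{2s_0}P_X(A_h)+\eta_n$. ∎

### C.3 Proof of Theorem 3.8

Let $\delta=\eta_n^{1/(2+\gamma+1/s)}$. We may assume that $\delta\le1/2$. Choose $N\asymp\delta^{-1/s}$ and an approximant $g$ with $\|g-f^*\|_\infty\le\delta$. Set
$$
w=\frac{|g|}{8\kappa}+2\delta .
$$
Both $g$ and $w-1$ are clipped networks with bounded parameters, depth $O(\log n)$ and size $O(N\log n)$.

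By (A3), $|g-f_0|\le\delta+(|g|+\delta)/(8\kappa)\le w$. The right side of (3) is therefore $O(\delta^{-1/s}\eta_n)$. Condition (A3) also gives $|f^*|\le2|f_0|$, and hence
$$
\kappa w\le|f_0|/4+3\kappa\delta .
$$

Let $E$ be the set on which $I(f\ge0)\ne I(f_0\ge0)$. On $E$ we have $|f-f_0|\ge|f_0|$. On $E'=E\cap\{|f_0|>12\kappa\delta\}$, it follows that $|f-f_0|-\kappa w\ge|f_0|/2$. Thus (3) gives
$$
\int_{E'}f_0^2\,dP_X\lesssim\delta^{-1/s}\eta_n .
$$
Using $|2\psi_M(u)-1|\le M|u|/2$ and (A2), we obtain
$$
\mathcal E(f)=\int_E|2\psi_M(f_0)-1|\,dP_X\lesssim\delta^{1+\gamma}+\frac1\delta\int_{E'}f_0^2\,dP_X\lesssim\delta^{1+\gamma}+\delta^{-1-1/s}\eta_n .
$$
Both terms equal the asserted rate. ∎

### C.4 Verification of Remark 3.7

Divide the $j$th axis into $k_j=\lfloor(c/\tau)^{1/s_j}\rfloor$ equal intervals, where $c\le1/2$. This gives $N\asymp\tau^{-1/\tilde s}$ boxes, and $N\le n\tau^2$ in the stated range of $\tau$. In box $k$, place a rescaled copy $\phi_k$ of a fixed smooth bump with values in $[0,1]$, supported in the interior and equal to one at the center. Consider the functions
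$$
f_\epsilon=2\tau\sum_k\epsilon_k\phi_k,\qquad\epsilon\in\{-1,1\}^N .
$$

Let $\overline s=\max_js_j$ and $r=\lfloor\overline s\rfloor+1$. For increments with $|h_j|\le2^{-l/s_j}$, the $r$th difference of $f_\epsilon$ is bounded by a constant times $\tau\min\{1,(c2^{-l}/\tau)^{r/\overline s}\}$. The Besov seminorm is at most the $\ell^q$-norm over $l\ge0$ of $2^l$ times this bound. Since $r>\overline s$, it is $O(c)$. Thus every $f_\epsilon$ lies in the unit ball when $c$ is small.

Let $P_X$ put mass $1/(n\tau^2)$ at each center and the remaining mass at the origin. Changing one sign changes the law of the sample by Kullback–Leibler divergence $8/\sigma_0^2$. By Assouad's lemma [26, Theorem 2.12], every estimator makes at least a constant times $N$ sign errors in expectation, for some $\epsilon$. Each sign error is an error larger than $\tau$ at a center. This gives the lower bound $N/(n\tau^2)$, up to a constant. ∎
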